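# Intervals for the Predictions of Analytic Neural Networks Without Identifiability

Claude

*Autonomous unpublished manuscript*

The usual confidence interval for the output of a neural network assumes that the network is correctly specified and that its weights are identified up to finitely many symmetries. This article removes both assumptions for global least squares with a fixed architecture of any depth, analytic activation functions, bounded inputs, and bounded hidden weights. The target is the prediction of the best network, which is the regression function when the model is correct. We construct an interval with coverage at least $1-\alpha-O(n^{-1/2.5/2})=1-\alpha-O(n^{-1/5})$, uniformly over all distributions with a bounded residual fourth moment. When the input has a density, its length is of order $n^{-1/2}$ uniformly over correctly specified networks, however redundant. For almost every regression function it is also asymptotically no longer than a Wald interval whose level is arbitrarily close to $1-\alpha$. This rests on a second result: at almost every regression function, least squares predictions are asymptotically normal and the bootstrap is consistent, even if the weights are unidentifiable or diverge. For the logistic network with one hidden layer and a continuous positive input density, the second result needs no bound on the weights near any continuous regression function that is not a limit of such networks.

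KEY WORDS: Bootstrap; Delta method; Misspecification; Nonlinear regression; Singular model; Uniform coverage.

## 1. INTRODUCTION

A feedforward network with a linear output cell computes a function

$$g_\theta(x)=\alpha_0+\sum_{j=1}^k\alpha_j\phi_j(x;\omega). \tag{1}$$

Here $\phi_j$ is the output of the $j$th cell of the last hidden layer, $\omega$ collects all hidden weights, and $\theta=(\alpha_0,\dots,\alpha_k,\omega)$. The network is trained by least squares on iid pairs $(X_i,Y_i)$, and we want an interval for its prediction at a given input $x$.

The weights are never identifiable. Hwang and Ding (1997) argued that this difficulty disappears in prediction. For one hidden layer they showed, under conditions on the activation function, that an irreducible network is determined up to permutations and sign changes. They then justified the delta method for $g_\theta(x)$. They also observed that computed predictions often settle down when computed weights do not.

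Their argument concerns a correctly specified network with no redundant nodes. White (1989) allowed misspecification, and Franke and Neumann (2000) justified the bootstrap. Both assumed an isolated best weight vector with a nonsingular Hessian. These assumptions fail in several ways. Redundant nodes give nonstandard limit laws (Fukumizu 2003; Rynkiewicz 2013). The set of networks is not closed, so a best weight vector need not exist (Petersen, Raslan, and Voigtlaender 2021; Kranz et al. 2025). Example 4.2 shows that this happens on an open set of regression functions. Work on growing networks (Shen et al. 2019; Meng and Li 2025) and on penalized fits (Kuzborskij and Abbasi Yadkori 2025) concerns other regimes or other estimators.

In this article we ask how far the claim of Hwang and Ding holds with no assumption about identifiability. We use two conditions.

**Condition A.** The input lies in $\mathcal X=[-1,1]^d$. The hidden weights lie in a bounded set $\Omega$, and each $\phi_j$ is real analytic in a neighborhood of $\mathcal X\times\overline\Omega$. The output weights are unrestricted.

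**Condition B.** The distribution $P_X$ of $X$ has a nonzero absolutely continuous component, and $EY^2<\infty$.

Condition A covers any depth and any pattern of shared weights. It allows logistic, tanh, softplus, and GELU cells, and softmax attention. Under these conditions we prove two main results.

First, the conclusions of the classical theory hold for almost every regression function (Theorems 2.3 and 3.1). The best approximation is unique, predictions are asymptotically normal, and the bootstrap is consistent. The phrase "almost every" cannot be dropped from our regularity theorem, because redundant true networks are exceptions.

Second, a single interval deals with the exceptions as well (Theorem 3.3). It is uniformly valid under a fourth moment bound. It has root-$n$ length at every correctly specified network. At almost every regression function, its asymptotic length exceeds the Wald length by at most a factor that can be chosen arbitrarily close to 1.

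The architecture is fixed as $n$ grows, the fits are global minimizers, and no efficient algorithm is claimed. ReLU cells are not covered. Under misspecification the target is the best approximation, not the regression function itself.

Several ideas come from earlier work. Drusvyatskiy, Ioffe, and Lewis (2016) showed that semialgebraic optimization problems are well behaved after almost every linear perturbation. Davis, Drusvyatskiy, and Jiang (2024) derived asymptotic normality from local conditions of that kind. Their perturbations act on the parameters. A change in the regression function cannot separate two weight vectors that give the same network, so we first need coordinates for the predictions. We obtain these by a Noetherian argument like that used for Bernstein inequalities by Roytwarf and Yomdin (1997). Putter and van Zwet (1996) proved bootstrap consistency outside a set of first category in a general setting, without identifying a normal limit. Our interval uses the two-stage device of Berger and Boos (1994) and Chaudhuri and Zivot (2011). Like the confidence sets of Takatsu and Kuchibhotla (2025), which adapt in rate, it inverts comparisons of risk.

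In Section 2 we show that predictions are stably identified and that the least squares problem is almost always regular. We construct the intervals in Section 3. In Section 4 we remove the bound on the weights for the logistic network and give an example. Proofs are in the Appendix.

## 2. IDENTIFICATION OF PREDICTIONS

Let $H$ be the Sobolev Hilbert space on $\mathcal X$ of some integer order $s>d/2$. Scale its norm so that $\sup|h|\le\|h\|$. Then $h(x)=\langle\kappa_x,h\rangle$ for some $\kappa_x\in H$ with $\|\kappa_x\|\le1$, and $\|h^2\|\le C\|h\|^2$. Throughout, $C$ and $c_0$ denote positive constants that may change from line to line.

Let $F$ be the closure in $H$ of the networks (1). It includes functions that are reached only as the output weights diverge. Define

$$R(f)=\tfrac12E\{Y-f(X)\}^2+J(f),\qquad R_n(f)=\tfrac12P_n\{Y-f(X)\}^2+J(f),$$

where $P_n$ denotes the sample average. The penalty $J:F\to[0,\infty]$ is lower semicontinuous, not identically infinite, and unchanged when a constant is added to $f$. Ordinary least squares is $J=0$. A penalty on the weights that does not involve $\alpha_0$, such as weight decay, is also covered. For it, $J$ is the lower semicontinuous envelope of the smallest penalty among the weights representing $f$.

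The target is $g^*(x)$, where $g^*$ minimizes $R$ over $F$. A *fit* is any $\hat g\in F$ with $R_n(\hat g)\le\inf_FR_n+o_p(1/n)$. We call the model *correct* if $J=0$ and the regression function $g=E(Y\mid X=\cdot)$ belongs to $F$. In that case $g^*=g$.

For an integer $N$, let $t(h)$ be the vector of moments $E\{X^\nu h(X)\}$, $|\nu|\le N$. Let $p_a(x)=\sum_{|\nu|\le N}a_\nu x^\nu$.

**Theorem 2.1.** Under Conditions A and B there are $N$ and $C$, depending only on the architecture, $\Omega$, $H$, and $P_X$, such that

$$\|h\|\le C|t(h)|\qquad\text{for all }h\in F-F. \tag{2}$$

Moreover, $\|h\|^2\le CEh(X)^2$ on $F-F$, and bounded subsets of $F-F$ are relatively compact in $H$.

Thus finitely many moments determine all predictions in a Lipschitz manner, with no deterioration near redundant networks. We fix this $N$ from now on. Next we say what it means for the problem to be regular, without mentioning weights.

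**Definition 2.2.** The distribution of $(X,Y)$ is *regular* if there are $g^*\in F$ with $R(g^*)<\infty$, a finite-dimensional space $V\subset H$, and a positive definite quadratic form $Q$ on $V$ with the following properties. Put $\mathcal E(f)=R(f)-R(g^*)$, and put $Q=\infty$ off $V$.

(a) $\mathcal E(f)\ge c_0\|f-g^*\|^2$ for all $f\in F$.

(b) If $\varepsilon_n\downarrow0$, $f_n\in F$, and $(f_n-g^*)/\varepsilon_n\to v$, then $\liminf\mathcal E(f_n)/\varepsilon_n^2\ge Q(v)/2$.

(c) For every $v\in V$ and $\varepsilon_n\downarrow0$, there are $f_n\in F$ with $(f_n-g^*)/\varepsilon_n\to v$ and $\mathcal E(f_n)/\varepsilon_n^2\to Q(v)/2$.

Parts (b) and (c) express second-order epi-differentiability in the sense of Rockafellar and Wets (1998, chap. 13). For a $Q$-orthonormal basis $e_1,e_2,\dots$ of $V$, we write

$$K(x,x')=\sum_je_j(x)e_j(x'),\qquad K_x=K(x,\cdot).$$

**Theorem 2.3.** Assume Conditions A and B.

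(a) For every such distribution of $(X,Y)$, the distribution of $(X,\,Y+p_a(X))$ is regular for Lebesgue-almost every $a$.

(b) Suppose that $J=0$ and $\Omega$ is a ball or a box. For Lebesgue-almost every $\theta$, every such distribution with regression function $g_\theta$ is regular, and

$$K(x,x')=\nabla_\theta g_\theta(x)^t\,\Sigma^{+}\,\nabla_\theta g_\theta(x'),\qquad \Sigma=E\{\nabla_\theta g_\theta(X)\nabla_\theta g_\theta(X)^t\}, \tag{3}$$

where $\Sigma^+$ is the Moore–Penrose inverse.

Part (a) is what we mean by "almost every regression function." The exceptions are null in every translate of one fixed finite-dimensional space, as in the notion of prevalence of Hunt, Sauer, and Yorke (1992). No smoothness is required of the regression function, of $\Omega$, or of $J$.

Exceptions do occur. Suppose that the model is correct and $g=0$. Taking $f_n=\varepsilon_n\phi_1(\cdot;\omega)$ in Definition 2.2(b) shows that $V$ would contain every $\phi_1(\cdot;\omega)$. This is impossible when these functions span an infinite-dimensional space.

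## 3. CONFIDENCE INTERVALS AND PREDICTION INTERVALS

### 3.1 Normal and Bootstrap Intervals

Write $r=Y-g^*(X)$. At a regular distribution, put $\sigma^2(x)=\operatorname{var}\{rK(x,X)\}$.

The kernel can be estimated without differentiating in the weights. Given $m$ observations, put $\eta=m^{-1/4}$. Let $\tilde f_\eta$ and $\tilde f_0$ minimize $R_m(f)-\eta f(x)$ and $R_m(f)$ over $F$ to within $1/m$, and set

$$\hat K=(\tilde f_\eta-\tilde f_0)/\eta. \tag{4}$$

Set $\hat K=0$ if the first criterion is unbounded below. Refitting with a small reward for the prediction is the implicit delta method of Kallus and McInerney (2022).

**Theorem 3.1.** Assume Conditions A and B, and suppose that the distribution is regular.

(a) In the norm of $H$, and hence uniformly in $x$,

$$\sqrt n(\hat g-g^*)=\sqrt n\,(P_n-P)\{rK(\cdot,X)\}+o_p(1).$$

In particular, $\sqrt n\{\hat g(x)-g^*(x)\}\to N(0,\sigma^2(x))$ in distribution. If $\operatorname{var}(Y\mid X)>0$ almost surely, then $\sigma(x)>0$ for every $x\in\mathcal X$.

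(b) Let $\hat g^\#$ be a fit to a bootstrap sample of $n$ pairs. The conditional law of $\sqrt n(\hat g^\#-\hat g)$ converges in probability to the Gaussian limit law of $\sqrt n(\hat g-g^*)$.

(c) As $m\to\infty$, $\|\hat K-K_x\|\to0$ in probability. If also $n\to\infty$, the sample variance of $\{Y_i-\hat g(X_i)\}\hat K(X_i)$ is consistent for $\sigma^2(x)$.

When $\sigma(x)>0$, the Wald and bootstrap percentile intervals therefore have asymptotically exact coverage. In case (3), with constant error variance $\sigma_0^2$, we have $\sigma^2(x)=\sigma_0^2K(x,x)$. This is the variance used by Hwang and Ding, now justified at almost every weight vector for any depth.

### 3.2 An Interval That Does Not Require Regularity

The statistician does not know whether the distribution is regular. We therefore keep every function that no competitor beats by a significant margin. The margin is calibrated sharply in the direction $\hat K$ and crudely in all other directions.

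Fix $0<\beta<\alpha<1$, and let $z$ be the upper $(\alpha-\beta)/2$ normal quantile. Set aside $m$ observations to compute $\hat K$, and let $n$ be the number remaining. We take $m\to\infty$ and $m/n\to0$. With $\gamma=n^{-1/10}$ and $r_f=Y-f(X)$, define

$$S_f^2=P_nr_f^2+\gamma,\qquad \sigma_f^2=\operatorname{var}_n\{r_f\hat K(X)\}+\gamma\|\hat K\|^2,$$

where $\operatorname{var}_n$ is the sample variance with divisor $n$.

**Definition 3.2.** A function $f\in F$ with $J(f)<\infty$ is *retained* if

$$\sqrt n\{R_n(f)-R_n(f+h)\}\le z|c|\sigma_f+\beta^{-1/2}S_f\|h-c\hat K\|+\gamma^{-1}\|h^2\| \tag{5}$$

for all real $c$ and all $h$ with $f+h\in F$. The interval $I_n(x)$ is the smallest closed interval containing $f(x)$ for all retained $f$.

The construction does not use the constants in Theorem 2.1.

**Theorem 3.3.** Assume Condition A.

(a) For every distribution on $\mathcal X\times\mathbb R$ and every minimizer $g^*$ of $R$ with $Er^4\le B$,

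$$P\{g^*(x)\in I_n(x)\}\ge1-\alpha-Cn^{-1/5},$$

where $C$ depends only on $B$, $\alpha$, and $\beta$.

(b) Fix $P_X$ as in Condition B. The length of $I_n(x)$ is $O_p(n^{-1/2})$, uniformly over $x\in\mathcal X$ and over all correct models with $Er^2\le B$.

(c) Under Condition B, at every regular distribution, $I_n(x)$ is contained in

$$\hat g(x)\pm\{z\sigma(x)+o_p(1)\}/\sqrt n.$$

By Theorem 2.3, part (c) applies at almost every regression function. For $\alpha=.05$ and $\beta=.0005$, $z$ exceeds the usual 1.96 by less than .3%. Part (a) allows redundant nodes and ties between best approximations, and its constant does not depend on the architecture. The constant in (b) does depend on the architecture and may be very large.

The same estimates give prediction intervals for a new response.

**Corollary 3.4.** Assume Conditions A and B and a correct model. Suppose that the errors are independent of $X$ and have a fixed continuous distribution. Let $\hat g$ minimize $R_n$ to within $1/n$, and let $\hat q_-$ and $\hat q_+$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of its residuals. Given the data and $X_{n+1}=x$, the probability that $Y_{n+1}$ lies in $[\hat g(x)+\hat q_-,\ \hat g(x)+\hat q_+]$ converges in probability to $1-\alpha$, uniformly over $g\in F$ and $x\in\mathcal X$.

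## 4. THE LOGISTIC NETWORK WITH UNRESTRICTED WEIGHTS

Let $\Lambda(u)=1/(1+e^{-u})$, and let $\mathcal N_k$ be the set of all networks

$$\alpha_0+\sum_{j=1}^k\alpha_j\Lambda(w_j^tx+b_j).$$

We call $|w_j|$ the *slope* of node $j$. With $\zeta=\Lambda(b)$ we have

$$\Lambda(w^tx+b)=\zeta\,\phi(x;w,\zeta),\qquad \phi(x;w,\zeta)=\frac{e^{w^tx}}{1-\zeta+\zeta e^{w^tx}}. \tag{6}$$

The function $\phi$ is analytic up to $\zeta=0$ and $\zeta=1$. Hence the networks with slopes at most $B$ satisfy Condition A with no bound on the biases. Denote their closure by $F_B$.

Some bound on the slopes is needed for a short uniformly valid interval. Two steep nodes can change $g(x)$ arbitrarily while changing $g$ appreciably only on a slab that contains no data. For Theorem 3.1, however, misspecification supplies the bound. In this section $J=0$, and distances and closures of $\mathcal N_k$ refer to $L^2(P_X)$.

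**Theorem 4.1.** Suppose that $X$ has a density that is continuous on $\mathcal X$ and positive in its interior. Let $g_1$ be continuous on $\mathcal X$ and not in the closure of $\mathcal N_k$. Then there are $B$ and $\delta>0$ such that the following hold whenever $EY^2<\infty$ and the regression function $g$ is within $\delta$ of $g_1$.

(a) The best approximations to $g$ from the closure of $\mathcal N_k$ are those from $F_B$.

(b) With probability tending to 1, a network that minimizes $R_n$ over $\mathcal N_k$ to within $o_p(1)$ has all slopes at most $B$. The same holds for a bootstrap sample.

Consequently, for almost every $a$ such that $g+p_a$ is within $\delta$ of $g_1$, Theorem 3.1(a) and (b) hold for unrestricted least squares with responses $Y+p_a(X)$. Here $N$ is the degree given by Theorem 2.1 for $F_B$.

**Example 4.2.** Let $d=k=1$ and let $X$ be uniform. Take $g_1(x)=\phi(x;1,-\vartheta)$ with $\vartheta>0$ sufficiently small. Then Theorem 4.1 applies, but for every $g$ in a neighborhood of $g_1$ no network attains the minimum risk. The fitted weights must therefore diverge, and no theory based on their limit is available. Yet for almost every $g$ near $g_1$, the predictions are asymptotically normal and the bootstrap is consistent. This is a large-sample counterpart of the computational observation of Hwang and Ding.

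## APPENDIX: PROOFS

### Proof of Theorem 2.1

By continuity it suffices to prove (2) for differences of networks. Such a difference is linear in its output coefficients, which we may normalize to have length 1. It then has the form $h(x;\xi)$, where $\xi$ ranges over a compact set and $h$ is analytic. Put $t_\nu(\xi)=E\{X^\nu h(X;\xi)\}$.

If (2) fails for all $N$ and $C$, there are points $\xi_j$ with

$$\|h(\cdot;\xi_j)\|>j\max_{|\nu|\le j}|t_\nu(\xi_j)|. \tag{A.1}$$

We may assume that $\xi_j\to\xi_0$. The ring of germs of real analytic functions at $\xi_0$ is a Noetherian local ring. Let $\mathfrak m$ be its maximal ideal, and let $I$ be the ideal generated by all the $t_\nu$. Then $I$ is generated by the $t_\nu$ with $|\nu|\le N_0$, for some $N_0$.

Fix $\lambda\in H$. By Cauchy's estimates, the Taylor series of $h(\cdot;\xi)$ at $\xi_0$ converges in $H$, so $\langle\lambda,h(\cdot;\xi)\rangle$ is analytic near $\xi_0$. The Taylor coefficients of order less than $q$ span a finite-dimensional space of analytic functions of $x$.

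The moments separate the points of this space. Indeed, a continuous function with all moments zero vanishes $P_X$-almost everywhere. By Condition B, an analytic such function vanishes identically. On this space, therefore, $\langle\lambda,\cdot\rangle$ is a finite linear combination of moments. It follows that $\langle\lambda,h(\cdot;\xi)\rangle\in I+\mathfrak m^q$ for every $q$. Krull's intersection theorem states that $\bigcap_q(I+\mathfrak m^q)=I$. Hence, near $\xi_0$,

$$|\langle\lambda,h(\cdot;\xi)\rangle|\le C_\lambda\max_{|\nu|\le N_0}|t_\nu(\xi)|.$$

By (A.1), the vectors $jh(\cdot;\xi_j)/\|h(\cdot;\xi_j)\|$ are weakly bounded. Their norms equal $j$, which contradicts the uniform boundedness principle. This proves (2).

The $L^2$ bound follows from $|t(h)|^2\le CEh(X)^2$. Applying it in the Sobolev space of order $s+1$ bounds that norm by $C\|h\|$ on differences of networks. Rellich's theorem and passage to the closure give relative compactness. ∎

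### Proof of Theorem 2.3

*Part (a).* By Theorem 2.1, closed bounded subsets of $F$ are compact and $R(f)\ge c_0\|f\|^2-C$. Hence

$$\psi(a)=\max_{f\in F}\{a^tt(f)-R(f)\}$$

is finite, convex, and attained. Choose a maximizer $f_a$. Every maximizer has $t(f)\in\partial\psi(a)$. Replacing $Y$ by $Y+p_a(X)$ replaces $R(f)$ by $R(f)-a^tt(f)$, up to a constant.

We use Alexandrov's theorem in the following form (Rockafellar and Wets 1998, thm. 13.51). At almost every $a$, $\psi$ is differentiable and there is a symmetric nonnegative definite matrix $D$ such that

$$\psi(a+b)=\psi(a)+b^t\nabla\psi(a)+\tfrac12b^tDb+o(|b|^2),$$

$$\sup_{y\in\partial\psi(a+b)}|y-\nabla\psi(a)-Db|=o(|b|).$$

At such a point, (2) shows that the maximizer is unique and that $\|f_{a+b}-f_a\|=O(|b|)$.

Stepanov's theorem states that a real function on a Euclidean space is differentiable at almost every point where it is pointwise Lipschitz (Federer 1969, 3.1.9). Apply it to each coordinate of $f_a$ in an orthonormal basis of $H$. The difference quotients of $f_a$ are relatively compact by Theorem 2.1, so coordinatewise convergence implies convergence in norm. Thus, at almost every $a$, there is also a linear map $L$ with

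$$f_{a+b}=f_a+Lb+o(|b|).$$

Fix such an $a$, absorb it into $Y$ so that $a=0$, and put $g^*=f_0$. We have $t(Lb)=Db$, and (2) gives $\|Lb\|\le C|Db|$. So $L$ and $D$ have the same kernel. Therefore $Q(Lb)=b^tDb$ defines a positive definite form on the range $V$ of $L$.

Put $\chi(b)=\psi(b)-\psi(0)-b^tt(g^*)$, so that $\chi(b)=\frac12b^tDb+o(|b|^2)$. The definition of $\psi$ gives

$$\mathcal E(f)\ge b^tt(f-g^*)-\chi(b), \tag{A.2}$$

with equality for $f=f_b$. We now check the three parts of Definition 2.2.

For small $b$ we have $\chi(b)\le M|b|^2$ for some $M>0$. Taking $b=t(f-g^*)/(2M)$ in (A.2) and using (2) proves part (a) for $f$ near $g^*$. It extends to all of $F$ by uniqueness, lower semicontinuity, compactness, and the quadratic growth of $R$ at infinity.

For part (b), replace $b$ by $\varepsilon_nb$ in (A.2) to obtain

$$\liminf\mathcal E(f_n)/\varepsilon_n^2\ge\sup_b\{b^tt(v)-\tfrac12b^tDb\}.$$

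The supremum is infinite unless $t(v)=Db_0$ for some $b_0$. In that case it equals $\frac12b_0^tDb_0$. Applying (2) to $f_n-f_{\varepsilon_nb_0}$ then shows that $v=Lb_0$, so the supremum is $Q(v)/2$.

For part (c) with $v=Lb$, take $f_n=f_{\varepsilon_nb}$ and use equality in (A.2).

*Part (b).* The map $\theta\mapsto t(g_\theta)$ is analytic on the connected interior of the parameter set. It is polynomial in the output weights and analytic near $\overline\Omega$, so it is globally subanalytic. Let $\rho$ be its maximal rank, which is attained outside a null set.

The set $t(F)$ is the closure of its image and has dimension $\rho$. Outside a subanalytic subset of smaller dimension, $t(F)$ is locally a $\rho$-dimensional $C^1$ manifold. These are standard facts on dimension and stratification (van den Dries and Miller 1996). By the constant rank theorem, the preimage of the smaller subset is null.

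At any remaining $\theta$ of rank $\rho$, choose a $\rho$-dimensional affine slice on which the derivative is injective. A neighborhood of $\theta$ in the slice maps diffeomorphically onto a neighborhood of $t(g_\theta)$ in $t(F)$. By (2), it parameterizes $F$ near $g_\theta$. The limits $v$ in Definition 2.2 therefore form exactly the span $V$ of the partial derivatives of $g_\theta$. Since $\mathcal E(f)=\frac12E(f-g_\theta)^2$, the definition holds with $Q(v)=Ev(X)^2$. Formula (3) is the reproducing kernel of this space. ∎

### Proof of Theorem 3.1

For $u\in H$, put $\mathcal Ku=\sum_j\langle u,e_j\rangle e_j$. This is the unique minimizer of $Q(v)/2-\langle u,v\rangle$. Note that $\mathcal K\kappa_x=K_x$.

**Lemma A.1.** Suppose that the distribution is regular, $\varepsilon_n\downarrow0$, and $u_n$ is bounded in $H$. Let $f_n$ minimize

$$\mathcal E(f)-\varepsilon_n\langle u_n,f-g^*\rangle+\Delta_n(f)$$

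over $F$ to within $o(\varepsilon_n^2)$, where $|\Delta_n(f)|\le\delta_n\|f-g^*\|^2$ and $\delta_n\to0$. Then $(f_n-g^*)/\varepsilon_n-\mathcal Ku_n\to0$.

*Proof.* Comparison with $g^*$ and Definition 2.2(a) give $\|f_n-g^*\|=O(\varepsilon_n)$. Every subsequence has a further subsequence along which $(f_n-g^*)/\varepsilon_n\to v$ in norm and $u_n\to u$ weakly. Compare $f_n$ with the sequence given by Definition 2.2(c) for $v'\in V$, and use Definition 2.2(b). This yields

$$Q(v)/2-\langle u,v\rangle\le Q(v')/2-\langle u,v'\rangle.$$

Hence $v=\mathcal Ku$. Since $\mathcal K$ has finite rank, $\mathcal Ku_n\to\mathcal Ku$. ∎

The lemma also holds with $O_p$ and $o_p$ in place of $O$ and $o$. Otherwise we could select outcomes along a subsequence at which its hypotheses hold and its conclusion fails. We use the same principle again below.

Define

$$U_n=\sqrt n(P_n-P)(r\kappa_X),\qquad W_n=\sqrt n(P_n-P)\kappa_X.$$

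Then $E\|U_n\|^2\le Er^2$ and $E\|W_n\|^2\le1$. Expanding the square gives the exact identity

$$R_n(g^*+h)-R_n(g^*)=\mathcal E(g^*+h)-n^{-1/2}\langle U_n,h\rangle+\tfrac12n^{-1/2}\langle W_n,h^2\rangle. \tag{A.3}$$

Lemma A.1 with $\varepsilon_n=n^{-1/2}$ gives $\sqrt n(\hat g-g^*)=\mathcal KU_n+o_p(1)$. This is the expansion in (a), and the finite-dimensional central limit theorem gives normality.

Next, $R(f)-\varepsilon Ef(X)$ differs from $R(f-\varepsilon)$ by a constant, so its minimizer is $g^*+\varepsilon$. Lemma A.1 with $u_n=E\kappa_X$ shows that $EK(x,X)=1$ for every $x$. Therefore

$$\sigma^2(x)\ge E\{K(x,X)^2\operatorname{var}(Y\mid X)\}>0$$

whenever $\operatorname{var}(Y\mid X)>0$ almost surely.

For a bootstrap sample, (A.3) holds with $U_n+U_n^\#$ and $W_n+W_n^\#$. The added terms are the corresponding normalized bootstrap averages centered at $P_n$. Their conditional second moments are at most $P_nr^2$ and 1. Lemma A.1 gives $\sqrt n(\hat g^\#-\hat g)=\mathcal KU_n^\#+o_p(1)$. Part (b) follows from the bootstrap central limit theorem for the mean of the vector $(re_j(X))_j$ (Bickel and Freedman 1981).

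For (c), Definition 2.2(a) and (A.3) show that $R_m(f)-\eta f(x)$ is bounded below with probability tending to 1. Apply Lemma A.1 at scale $\eta$, first with $u=\kappa_x+U_m/(\eta\sqrt m)$ and then with $u=U_m/(\eta\sqrt m)$. Subtracting gives $\hat K\to K_x$. Consistency of the variance follows because $\hat g$ and $\hat K$ converge uniformly and $Er^2<\infty$. ∎

### Proof of Theorem 3.3

*Part (a).* Condition on the $m$ observations that determine $\hat K$. Identity (A.3) needs no regularity, and $\mathcal E\ge0$. At $f=g^*$, the left side of (5) is therefore at most

$$|c|\,|\langle U_n,\hat K\rangle|+\|U_n\|\,\|h-c\hat K\|+\tfrac12\|W_n\|\,\|h^2\|.$$

Thus $g^*$ is retained provided that

$$|\langle U_n,\hat K\rangle|\le z\sigma_{g^*},\qquad \|U_n\|\le\beta^{-1/2}S_{g^*},\qquad \|W_n\|\le2/\gamma.$$

The third inequality fails with probability at most $\gamma^2=n^{-1/5}$. By Chebyshev's inequality, $S_{g^*}^2\ge Er^2$ except with probability at most $B/(n\gamma^2)$. So the second fails with probability at most $\beta+B/(n\gamma^2)$.

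The first inequality is trivial if $\hat K=0$. Otherwise, by homogeneity, take $\|\hat K\|=1$. The variable $r\hat K(X)$ has fourth moment at most $B$. Call its variance $v$. Except with probability at most $C/(n\gamma^2)$, we have $\sigma_{g^*}^2\ge v+\gamma/2$.

If $v\le n^{-3/10}$, Chebyshev's inequality bounds the probability that $|\langle U_n,\hat K\rangle|>z(v+\gamma/2)^{1/2}$ by $Cn^{-1/5}$. If $v>n^{-3/10}$, note that the absolute central third moment is at most $Cv^{1/2}$. The Berry–Esseen theorem then bounds the same probability by

$$\alpha-\beta+C/(v\sqrt n)\le\alpha-\beta+Cn^{-1/5}.$$

Adding the three bounds proves (a).

*Part (b).* In a correct model, $\mathcal E(f)=\frac12E(f-g^*)^2$. Theorem 2.1 gives $\mathcal E(f)\ge c_0\|f-g^*\|^2$, with $c_0$ independent of $g^*$.

Let $f$ be retained. Apply (5) with $h=g^*-f$ and $c=0$, and note that $S_f\le S_{g^*}+\|h\|$. On the event $\|W_n\|\le2/\gamma$, (A.3) gives

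$$(c_0\sqrt n-C/\gamma-\beta^{-1/2})\,\|f-g^*\|\le\|U_n\|+\beta^{-1/2}S_{g^*}, \tag{A.4}$$

unless $f=g^*$. The right side has bounded second moment. All retained functions are therefore within $O_p(n^{-1/2})$ of $g^*$, with the stated uniformity.

*Part (c).* By Definition 2.2(a), (A.4) also holds at a regular distribution. Together with $\hat K\to K_x$, it shows that $\sigma_f\to\sigma(x)$ and $S_f=O_p(1)$, uniformly over retained $f$.

It now suffices to consider deterministic sequences along which these limits hold, $U_n$ and $W_n$ are bounded, and $f_n$ is retained. Put $\varepsilon=n^{-1/2}$. Pass to a subsequence along which $(f_n-g^*)/\varepsilon\to v$ in norm and $U_n\to U$ weakly. The comparison with $g^*$ in (5) gives $\mathcal E(f_n)=O(\varepsilon^2)$. Hence $v\in V$.

Fix a real number $c$. Let $f_n'$ be the sequence given by Definition 2.2(c) for $v+cK_x$. Then $h_n=f_n'-f_n$ satisfies $h_n/\varepsilon\to cK_x$. Apply (5) to $h_n$ with scalar $\varepsilon c$, and divide by $\varepsilon$. The right side tends to $z|c|\sigma(x)$. By (A.3), the lower limit of the left side is at least

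$$\tfrac12Q(v)-\tfrac12Q(v+cK_x)+c\langle U,K_x\rangle=c\{(\mathcal KU)(x)-v(x)\}-\tfrac12c^2K(x,x).$$

Dividing by $|c|$ and letting $c\to0$ from each side gives

$$|v(x)-(\mathcal KU)(x)|\le z\sigma(x).$$

Since $\sqrt n(\hat g-g^*)=\mathcal KU_n+o_p(1)$, this proves (c). ∎

### Proof of Corollary 3.4

Comparing $\hat g$ with $g$ in (A.3), as in the proof of (A.4), gives $\|\hat g-g\|=O_p(n^{-1/2})$ uniformly over $g\in F$. Each residual quantile differs from the corresponding sample quantile of the errors by at most $\|\hat g-g\|$. The error distribution function is uniformly continuous, and its values at the two sample quantiles tend to $\alpha/2$ and $1-\alpha/2$. The result follows. ∎

### Proof of Theorem 4.1

We first show that the tails of steep nodes cannot imitate a smooth function, whatever their coefficients.

**Lemma A.2.** Let $\rho_j=\sum_{i\le k}a_{ij}\Lambda(\ell_{ij})$, where the affine functions $\ell_{ij}$ are nonpositive on a closed ball $Z$. Suppose that for each $i$ the gradient of $\ell_{ij}$ tends to infinity in length and converges in direction as $j\to\infty$. If $\rho_j$ is bounded in measure on $Z$, then $\rho_j\to0$ in measure on $Z$.

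*Proof.* Let $G(\tau)$ be a linear combination of at most $2^k$ exponentials $e^{\lambda_i\tau}$, with all $\lambda_i\ge\lambda\ge1$. We claim that for every $\delta>0$,

$$|G(\tau)|\le C(k,\delta)\,\lambda^{-1}\sup_{[\tau,\tau+\delta]}|G|. \tag{A.5}$$

Let $\mu_A$ be the law of a sum of independent exponential variables with rates $\lambda_i$, $i\in A$. Let $\mu_\emptyset$ be the point mass at 0, and let $\mu$ correspond to the full index set. Writing $\partial$ for the distributional derivative, we have $(1+\partial/\lambda_i)\mu_A=\mu_{A\setminus\{i\}}$ for $i\in A$. Take a smooth function $\varphi$ supported in $(-\delta,\delta)$ with $\varphi(0)=1$. The product rule gives

$$\prod_i(1+\partial/\lambda_i)(\varphi\mu)=\sum_A\Big(\prod_{i\in A}\lambda_i^{-1}\Big)\varphi^{(|A|)}\mu_A.$$

Pair both sides with $G(\tau+\cdot)$. The left side gives 0, because $\prod_i(1-\partial/\lambda_i)G=0$. The term $A=\emptyset$ gives $G(\tau)$, and the other terms give the bound (A.5).

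Choose a direction that is orthogonal to none of the limiting gradient directions. On a chord of $Z$ in this direction, write $\rho_j=\rho_++\rho_-$, according to the sign of the derivative of $\ell_{ij}$ along the chord. Multiply $\rho_+$ by the product of its denominators $1+e^{\ell_{ij}}$, which lies between 1 and $2^k$. The result is an exponential sum whose exponents all tend to $+\infty$. Treat $\rho_-$ in the same way after reversing the chord. By (A.5), there are $\epsilon_j\to0$, common to all chords, such that

$$|\rho_+(\tau)|\le\epsilon_j\sup_{[\tau,\tau+\delta]}|\rho_+|,\qquad |\rho_-(\tau)|\le\epsilon_j\sup_{[\tau-\delta,\tau]}|\rho_-|,$$

whenever these segments lie in the chord.

Fix $\eta\in(0,1)$. Suppose that $\eta<|\rho_j|<1/\eta$ throughout a segment $[0,4\delta]$, and let $M$ be the maximum of $|\rho_+|$ there. Then $|\rho_-|\le M+1/\eta$ on the segment. On $[0,3\delta]$ we have $|\rho_+|\le\epsilon_jM$. On $[\delta,4\delta]$ we have $|\rho_+|\le1/\eta+\epsilon_j(M+1/\eta)$. Hence $M\le3/\eta$ once $\epsilon_j\le1/2$. It follows that $|\rho_j(2\delta)|\le7\epsilon_j/\eta$, a contradiction for large $j$.

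After clearing denominators, $\rho_j$ minus a constant is an exponential sum with at most $2^k$ terms. It has fewer than $2^k$ zeros unless it vanishes identically. So on each chord the set $\{\eta<|\rho_j|<1/\eta\}$ has at most $2^{k+2}+1$ components. For large $j$, each has length at most $4\delta$. Since $\delta$ is arbitrary, Fubini's theorem shows that the measure of this set in $Z$ tends to 0. Boundedness in measure completes the proof. ∎

**Lemma A.3.** Let $f_j\in\mathcal N_k$ be bounded in measure on $\mathcal X$. Along a subsequence, some number $q\ge0$ of the slopes tend to infinity, the others stay bounded, and $f_j$ converges almost everywhere to

$$f=f_0+\sum_{i=1}^{q'}c_i1\{\ell_i>0\},\qquad q'\le q. \tag{A.6}$$

Here $f_0$ is a limit in $H$ of networks with $k-q$ nodes and bounded slopes, the $c_i$ are nonzero, and the hyperplanes $\{\ell_i=0\}$ are distinct and meet the interior of $\mathcal X$.

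*Proof.* Pass to a subsequence on which each slope is bounded or tends to infinity. For each steep node, arrange that $w/|w|$ converges and that $b/|w|$ converges in $[-\infty,\infty]$. The limiting hyperplanes cut the interior of $\mathcal X$ into finitely many cells.

Fix a cell. Using $\Lambda(u)=1-\Lambda(-u)$, write $f_j=T_j+\rho_j$ there. The network $T_j$ consists of the nodes with bounded slopes and a constant that depends on the cell. On every closed ball $Z$ in the cell, $\rho_j$ has the form required by Lemma A.2 for large $j$.

Suppose that $\|T_j\|\to\infty$ along a subsequence. Apply Theorem 2.1 with the uniform distribution on $Z$. Along a further subsequence, $T_j/\|T_j\|$ converges uniformly to a function that is nonzero in $L^2(Z)$. Then $\rho_j/\|T_j\|$ converges in measure to the negative of this function, contradicting Lemma A.2.

So $T_j$ is bounded in $H$, and $\rho_j$ is bounded in measure. By Lemma A.2, $\rho_j\to0$ in measure on the cell. Pass to a subsequence on which $T_j$ converges in $H$ for every cell.

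For two adjacent cells, the difference between their functions $T_j$ is a signed sum of the output weights of the nodes converging to the separating hyperplane. This sum depends only on the oriented hyperplane, and it converges. Dropping hyperplanes whose limiting sum is 0 gives (A.6) in measure. A further subsequence converges almost everywhere. ∎

We now prove the theorem. Let $\mathcal S_B$ be the set of networks in $\mathcal N_k$ that have a representation with some slope greater than $B$. Let $d(g)$ be the distance from $g$ to $\mathcal N_k$. Let $d_B(g)$ be its distance to the square integrable limits in measure of elements of $\mathcal S_B$. We claim that

$$d_B(g_1)>d(g_1)\quad\text{for some }B. \tag{A.7}$$

If not, choose for each integer $B$ one of these limits within $d(g_1)+1/B$ of $g_1$. Approximate it to within $1/B$ in measure by an element of $\mathcal S_B$. Lemma A.3 and Fatou's lemma give a function $f$ of the form (A.6), with $q\ge1$, whose distance from $g_1$ is at most $d(g_1)$. Since $f$ belongs to the closure of $\mathcal N_k$, it is a best approximation. We show that it can be improved.

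Suppose that $q'=0$. Then $f$ is in the closure of $\mathcal N_{k-1}$, and $g_1-f\ne0$. Logistic nodes span a dense subspace of the continuous functions (Cybenko 1989). Some node therefore has a nonzero inner product with $g_1-f$, and adding a small multiple of it improves $f$.

Suppose that $q'\ge1$. Normalize $\ell_1$ to be a signed distance, and put

$$D_\epsilon=c_1\big[\Lambda(\ell_1/\epsilon)-1\{\ell_1>0\}\big].$$

Then $f+D_\epsilon$ is in the closure of $\mathcal N_k$. Write $g_1-f=G-\frac12c_1\operatorname{sgn}\ell_1$, where $G$ is bounded and is continuous off the other hyperplanes. Let $A>0$ be the surface integral of the density of $X$ over $\{\ell_1=0\}$.

Substitute $\ell_1=\epsilon u$ and use dominated convergence. The function $D_\epsilon$ is odd in $\ell_1$, and

$$\int_0^\infty\Lambda(-u)\,du=\log2,\qquad \int_0^\infty\Lambda(-u)^2\,du=\log2-\tfrac12.$$

We obtain

$$\epsilon^{-1}E(GD_\epsilon)\to0,\qquad \epsilon^{-1}E(D_\epsilon\operatorname{sgn}\ell_1)\to-2c_1A\log2,\qquad \epsilon^{-1}ED_\epsilon^2\to c_1^2A(2\log2-1).$$

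Consequently,

$$E(g_1-f-D_\epsilon)^2-E(g_1-f)^2=-c_1^2A\epsilon+o(\epsilon),$$

which is negative for small $\epsilon$. Both cases are contradictions, so (A.7) holds.

The functions $d$ and $d_B$ are Lipschitz. Hence $d_B(g)>d(g)$ for all $g$ within some $\delta$ of $g_1$. By Theorem 2.1, $F_B$ is also the $L^2$ closure of the networks with slopes at most $B$. This proves (a).

For (b), put

$$\varrho_M=\inf_{f\in\mathcal S_B}E\min\{(Y-f(X))^2,M\}.$$

These numbers increase with $M$ and are at most $EY^2$. Approximate minimizers, as $M\to\infty$, are therefore bounded in measure. Lemma A.3 and Fatou's lemma give

$$\lim_M\varrho_M\ge E\operatorname{var}(Y\mid X)+d_B(g)^2.$$

Fix $M$ such that $\varrho_M>E\operatorname{var}(Y\mid X)+d(g)^2$.

Logistic networks of fixed size have finite pseudodimension (Karpinski and Macintyre 1997). The truncated losses thus satisfy a uniform law of large numbers at a rate that does not depend on the distribution, so it also applies to bootstrap samples. Every element of $\mathcal S_B$ consequently has mean squared residual at least $\varrho_M-o_p(1)$. Some fixed network has a strictly smaller limiting mean squared residual. This proves (b). The last assertion follows by applying Theorems 2.3(a) and 3.1 to $F_B$. ∎

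### Verification of Example 4.2

By the symmetry of $\Lambda$, every network can be written as $\alpha_0+\alpha_1\phi(x;w,\zeta)$ with $0<\zeta\le1/2$. Suppose that a sequence of these converges to $e^x$ in $L^2$. Lemma A.3 excludes $|w|\to\infty$. If $w\to0$, then $(\phi-1)/w-(1-\zeta)x\to0$ uniformly and the limit would be affine. For any other subsequential limit of $(w,\zeta)$, the output weights converge. The analytic identity $\alpha_0+\alpha_1\phi=e^x$ then forces

$$(\alpha_0,\alpha_1,w,\zeta)=(0,1,1,0).$$

Thus, when $g$ is close to $e^x$, all nearly optimal networks have parameters close to this point.

At this point the four partial derivatives are $1$, $e^x$, $xe^x$, and $e^x-e^{2x}$, which are linearly independent. For $g$ near $e^x$, the risk is therefore strictly convex on a fixed small ball of parameters, in which we now allow $\zeta<0$.

For $g=g_1$ the unique minimizer in the ball is $(0,1,1,-\vartheta)$. In particular, $g_1$ is not a limit of networks. For $g$ near $g_1$, the unique stationary point in the ball still has $\zeta<0$. A best network would be a stationary point with $\zeta>0$, so none exists. ∎
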